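\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{A Cube-Root Law for the Gaussian Multiple Access Channel with Correlated States and Cooperating Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two encoders that know each other's messages transmit over a Gaussian multiple-access channel with two additive, jointly Gaussian states. Each state is known non-causally to one encoder, and neither is known to the decoder. If the states are perfectly correlated, coherent dirty paper coding removes them at no cost. We determine the exponent of the loss in sum capacity when their correlation coefficient is $1-\epsilon$, with the transmit powers, the noise power and the total state power fixed. The loss lies between constant multiples of $\epsilon^{1/3}$ and $(\epsilon\log(e/\epsilon))^{1/3}$. Adding a one-way conference link of rate $\gamma\epsilon$ produces a sharp transition as $\epsilon\to0$. Below an explicit value of $\gamma$ the exponent remains $1/3$, and above it the loss is of order $\epsilon$. We also show that encoders which observe a common component of their states separately lose only order $\epsilon$, with no link at all. The converse holds for arbitrary codes of every block length.
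\end{abstract}

\section{\textbf{Introduction}}
Gel'fand and Pinsker \cite{GP} found the capacity of a channel whose state is known non-causally at the transmitter. Costa \cite{Costa} then showed that dirty paper coding (DPC) makes an additive Gaussian state harmless, and Erez, Shamai and Zamir \cite{ESZ} obtained the same result with lattices. In a multiple-access channel (MAC), knowledge of the state may be divided between the encoders, and it is then no longer harmless. The Gaussian MAC with one informed encoder was solved for a common message in \cite{SSV}, and further capacity results for one informed encoder appear in \cite{YLSP}. Philosof, Zamir, Erez and Khisti \cite{PZEK} treated two informed encoders in the limit of strong states, where they also reduced correlated states to independent ones. Wang \cite{Wang} approximated the capacity region within a constant gap for independent states of any power.

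Encoders can cooperate through conference links \cite{Willems} or by cribbing each other's inputs \cite{WvdM}. With non-causal states, capacity regions are known when a single informed encoder cribs \cite{BL}, and for several models in which the decoder knows the states \cite{PSS,GPSO}. Zamanighomi, Emadi, Shirani Chaharsooghi and Aref \cite{ZESA} considered two informed encoders that crib in order to learn each other's messages. They gave achievable regions for two scenarios. In the first the states are merely correlated. In the second the encoders also see a common component, and only in this scenario is the shared codeword precoded against the state. When the whole Gaussian state is common, their scheme attains the capacity of the clean channel with coherent transmission. This raises two questions. How much of that capacity survives if the states are close but not equal? Does the distinction between the two scenarios belong to the channel, or only to the coding scheme?

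The difficulty is that a nondegenerate Gaussian pair has no common part in the sense of G\'acs and K\"orner \cite{GK}, however high its correlation. In problems with correlated sources, nearly common parts are known to defeat standard single-letter schemes \cite{Dueck,WKA}, and short codes can exploit them \cite{SP}. To our knowledge, this line of work has not produced a converse that fixes the order of the loss.

In this paper we answer both questions for the Gaussian MAC in which the messages are known to both encoders. Let the states have correlation coefficient $1-\epsilon$, with the transmit powers, noise power and total state power fixed. The part of the state that an encoder cannot predict has power of order $\epsilon$, so one might expect a loss of that order. We prove that the loss is $\epsilon^{1/3}$, up to constants and a factor $\log^{1/3}(e/\epsilon)$. We also find, to first order, the rate of a one-way link at which the loss falls to order $\epsilon$. In the second scenario of \cite{ZESA} the loss is of order $\epsilon$ without any link, so the two scenarios do differ in capacity.

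The direct part combines modulo precoding \cite{ESZ}, the short inner codes of \cite{SP}, and the randomized rounding of Kindler, O'Donnell, Rao and Wigderson \cite{KORW}. The converse is the main contribution. It uses Talagrand's inequality \cite{Talagrand}, which Polyanskiy and Wu \cite{PW} applied to multi-user converses. It also divides a rotation of a Gaussian vector into small steps, as in the study of noise sensitivity \cite{KO}. Here the quantity added along the steps is conditional information, and the path is bent so that the conference transcript stays fixed.

Section II describes the model. Section III states and proves the bounds. Section IV applies them to the two scenarios of \cite{ZESA}, and Section V concludes.

\section{\textbf{Channel Model}}
Logarithms are natural. The signals $X_i,S_i,Z,Y$ and the variables derived from them are random vectors, and $|\cdot|$ is the Euclidean norm. For random vectors of length $n$ we write
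\[
\ip{V}{V'}=\tfrac1n\E[V\cdot V'],\qquad \|V\|^2=\ip{V}{V},\qquad
\mmse(V|\cF)=\|V-\E[V|\cF]\|^2 .
\]
Divergences between conditional laws are averaged over the conditioning variables.

The channel is
\begin{equation}
Y=X_1+X_2+S_1+S_2+Z. \label{channel}
\end{equation}
The noise is normalized so that $Z\sim\cN(0,I)$. The coordinates of $(S_1,S_2)$ are i.i.d.\ centered Gaussian pairs with positive variances and correlation coefficient $\rho=1-\epsilon\in[0,1)$. The total state $S=S_1+S_2$ has variance $Q$ per coordinate. The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. The message pair $W=(W_1,W_2)$, the state pair and the noise are independent.

\textbf{Encoding and decoding}: Both encoders know $W$, and encoder $i$ knows the whole sequence $S_i$. Before transmission they may confer for any finite number of rounds. Each conference message is a function of what its sender knows and takes values in a fixed finite set. The logarithms of the sizes of these sets add up to at most $nC_{12}$ for encoder 1 and at most $nC_{21}$ for encoder 2. The basic case is $C_{12}=C_{21}=0$. Let $J$ be the transcript. Encoder $i$ sends $X_i=f_i(W,J,S_i)$, subject to $\|X_i\|^2\le P_i$, where $P_i>0$. The decoder estimates $W$ from $Y$ alone.

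A rate pair is achievable if the average error probability can be made to vanish. Since the messages are shared, the capacity region is a triangle $R_1+R_2\le C_{\rm sum}$. Put $P=(\sqrt{P_1}+\sqrt{P_2})^2$. We study the \emph{loss}
\begin{equation}
\Delta=\tfrac12\log(1+P)-C_{\rm sum}
\end{equation}
relative to the channel without states.

The following abbreviations are used throughout:
\[
\beta=\frac1{1+P},\qquad \alpha=1-\beta,\qquad \mu=\alpha\sqrt Q,\qquad
\omega_i=\sqrt{P_i/P},\qquad \xi_i=X_i/\omega_i .
\]
Thus $\omega_1+\omega_2=1$ and $\|\xi_i\|^2\le P$, and the total input is $X=\omega_1\xi_1+\omega_2\xi_2$. Write $\rho=\cos\theta$ with $0<\theta\le\pi/2$, so that $\theta^2/3\le\epsilon\le\theta^2/2$. Let $A$ and $B$ be $S_1$ and $S_2$ scaled to unit variance. The innovations
\[
M_A=\frac{B-\rho A}{\sin\theta},\qquad M_B=\frac{A-\rho B}{\sin\theta}
\]
are standard Gaussian and independent of $A$ and of $B$, respectively. Because $S$ is a positive combination of $A$ and $B$, there is $\phi\in[0,\theta]$ with
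\begin{equation}
S/\sqrt Q=A\cos\phi+M_A\sin\phi=B\cos(\theta-\phi)+M_B\sin(\theta-\phi). \label{angle}
\end{equation}
In particular, $\|A-B\|$, $\|S/\sqrt Q-A\|$ and $\|S/\sqrt Q-B\|$ are all at most $\theta$. The letters $c$ and $K$ denote positive constants that depend only on $(P_1,P_2,Q)$ and may change from line to line.

\section{\textbf{Main Result}}
Define the critical conference rate
\begin{equation}
C^*=\frac12\log\left(1+\frac{PQ(1-\rho^2)}{(1+P)^2}\right)
=\frac12\log\left(1+\frac{\mu^2\sin^2\theta}{P}\right). \label{critical}
\end{equation}
The first theorem gives achievable rates and the second gives the converse. Both concern the model of Section II and hold for every $\epsilon\in(0,1]$.

\begin{theorem}\label{direct}
(a) Without a conference, and hence with any conference,
\[
\Delta\le K\big(\epsilon\log(e/\epsilon)\big)^{1/3}.
\]
(b) If $C_{12}+C_{21}>C^*$, then $\Delta\le K\epsilon$.
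\end{theorem}

\begin{theorem}\label{converse}
(a) For each $\lambda\in[0,1)$ there is $c_\lambda>0$, depending only on $(\lambda,P_1,P_2,Q)$, such that
\[
\sqrt{C_{12}}+\sqrt{C_{21}}\le\lambda\sqrt{C^*}
\quad\Longrightarrow\quad \Delta\ge c_\lambda\,\epsilon^{1/3}.
\]
(b) For all finite conference rates, $\Delta\ge c\,\epsilon\,e^{-2\max\{C_{12},C_{21}\}}$.
\end{theorem}

Let $\gamma^*=PQ/(1+P)^2$. Since $C^*/\epsilon\to\gamma^*$ as $\epsilon\to0$, the theorems combine as follows.

\begin{corollary}\label{transition}
Fix $P_1,P_2,Q$ and $\gamma\ge0$, and let $C_{12}=\gamma\epsilon$ and $C_{21}=0$. As $\epsilon\to0$,
\[
\Delta=\epsilon^{1/3+o(1)}\quad\text{if }\gamma<\gamma^*,
\]
whereas $\Delta/\epsilon$ stays between two positive constants if $\gamma>\gamma^*$.
\end{corollary}

\begin{remark}
For small $\epsilon$, a link of rate $2\gamma^*\epsilon$ raises the sum capacity by at least $c\epsilon^{1/3}$. The gain per unit of link rate is therefore unbounded over this family of channels, although the powers are fixed. Noorzad, Effros and Langberg \cite{NEL} found an unbounded ratio on a fixed channel by a different mechanism, which uses a third node that hears both encoders.
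\end{remark}

\begin{proof}[Proof of Theorem \ref{direct}]
The encoders precode in sub-blocks of length $d$. A larger $d$ makes the precoding more efficient, but makes the encoders less likely to select the same point. In this proof vectors have length $d$, and norms are normalized accordingly.

\textbf{Codebook generation}: Let $\cB\subset\mathbb R^d$ be the centered ball of radius $\sqrt{dP}$, and let $L>4\sqrt{dP}$. Write $[x]$ for the reduction of $x$ modulo $L$ to the cube $[-L/2,L/2)^d$, so that $|[x]|\le|x|$. A \emph{strategy} is a sequence $T=(T_1,T_2,\ldots)$ of independent uniform points of the cube. For each message pair, draw independent strategies, one for each sub-block.

\textbf{Encoding}: In a sub-block with strategy $T$, encoder 1 finds the first index $N_1$ for which
\[
\xi_1=[T_{N_1}-\mu A]\in\cB,
\]
and sends $\omega_1\xi_1$. On the null event that no index exists it sends zero. The vector $\xi_1$ is uniform on $\cB$ and independent of $(A,B)$. Encoder 2 sends $\omega_2\xi_2$, where $\xi_2\in\cB$ is a function of $(T,A,B)$ specified below. Both power constraints hold surely.

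\textbf{Decoding}: These rules define a channel from $T$ to $Y$ that is memoryless over sub-blocks. With the usual threshold decoder, the average error probability vanishes as the number of sub-blocks grows, provided $R_1+R_2<I(T;Y)/d$.

\textbf{Rate analysis}: The index $N_1$ is geometric with success probability $\vol(\cB)/L^d$. Stirling's bound gives
\begin{equation}
\log L^d-H(N_1)\ge\log\vol(\cB)-1\ge\tfrac d2\log(2\pi eP)-\ell_d,
\qquad \ell_d=2+\tfrac12\log d. \label{index}
\end{equation}
For the analysis, take a further independent uniform point $T_0$, and put $T'_m=[T_m+T_0]$ for $m\ge1$. The sequence $T'$ is independent of $T_0$, and $Y'=[\alpha Y+T_0]$ is uniform on the cube. Hence
\[
I(T;Y)=I(T';Y,T_0)\ge I(T';Y')\ge\log L^d-H(N_1)-h([Y'-T'_{N_1}]).
\]
Modulo $L$, the vector $Y'-T'_{N_1}$ equals
\[
Z_{\rm eff}=-\beta\xi_1+\alpha Z+\alpha\omega_2(\xi_2-\xi_1)+\alpha(S-\sqrt QA).
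\]
Put $\sigma=\|\xi_1-\xi_2\|^2$ and $\sigma'=\big|\|\xi_1\|^2-\|\xi_2\|^2\big|$. We have $\beta^2P+\alpha^2=\alpha$, $\ip{\xi_1}{S-\sqrt QA}=0$ and $2\ip{\xi_1}{\xi_1-\xi_2}\le\sigma+\sigma'$. Expanding the square gives
\[
\|Z_{\rm eff}\|^2\le\alpha(1+3\sigma+\sigma'+2Q\theta^2).
\]
The Gaussian bound on entropy, \eqref{index} and $P/\alpha=1+P$ now yield
\begin{equation}
\frac1dI(T;Y)\ge\frac12\log(1+P)-\frac{\ell_d}d-\frac{3\sigma+\sigma'}2-Q\theta^2. \label{rate}
\end{equation}

\textbf{Encoder 2 without a conference}: Let $N_2$ be the first index for which $\xi_2=[T_{N_2}-\mu B]\in\cB$. Then $\sigma'=0$. If $N_1=N_2$, our choice of $L$ ensures that $\xi_1-\xi_2=[\mu(B-A)]$. The indices differ only if the first point that falls in the union of the two translated balls misses their intersection. Translating $\cB$ by $x$ creates a symmetric difference of volume at most $2|x|$ times the volume of its $(d-1)$-dimensional projection. The volumes of the unit balls in dimensions $d-1$ and $d$ have ratio at most $\sqrt d$. Therefore
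\[
\Pr(N_1\ne N_2)\le\frac{2\mu\,\E|A-B|}{\sqrt P}\le2\mu\theta\sqrt{d/P},
\]
and $\sigma\le\mu^2\theta^2+4P\Pr(N_1\ne N_2)\le K\theta\sqrt d$. By \eqref{rate},
\[
\Delta\le K\sqrt{\epsilon d}+\ell_d/d .
\]
The choice $d=\lceil\epsilon^{-1/3}\log^{2/3}(e/\epsilon)\rceil$ proves (a).

\textbf{Encoder 2 with a conference}: Suppose first that $C_{12}>C^*$. Put $E=\mu(A-\rho B)$ and $B'=[T_0+\mu\rho B]$. The vector $B'$ is uniform and independent of $T'$, and $[T'_{N_1}-B']=[\xi_1+E]$. Since $\|\xi_1+E\|^2\le P+\mu^2\sin^2\theta$, \eqref{index} gives
\[
H(N_1|T,B)\le H(N_1|T',B')\le H(N_1)-\log L^d+h([\xi_1+E])\le dC^*+\ell_d .
\]
For large $d$, random binning \cite{SW} therefore lets encoder 1 convey the indices $N_1$ of all sub-blocks to encoder 2 with vanishing error probability. Encoder 2 takes $\xi_2$ to be the point of $\cB$ nearest to $[T_{N_1}-\mu\rho B]=[\xi_1+E]$.

Choose $L$ so large that $\xi_1+E$ lies in the cube with probability at least $1-1/d$. Projection onto $\cB$ is a contraction, so $\sigma\le\mu^2\theta^2+4P/d$. As $d\to\infty$, we have $|\xi_1|^2/d\to P$ and $|\xi_1+E|^2/d\to P+\mu^2\sin^2\theta$ in probability. Hence $\sigma'\to0$, and \eqref{rate} gives $\Delta\le\frac52Q\theta^2$. The same holds with the encoders interchanged. If only $C_{12}+C_{21}>C^*$, use the two versions for fractions of time proportional to $C_{12}$ and $C_{21}$. This proves (b).
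\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
Fix any block length $n$, any conference and any encoders, and set
\[
\delta=\tfrac12\log(1+P)-\tfrac1nI(W;Y).
\]
By Fano's inequality it suffices to prove both bounds with $\delta$ in place of $\Delta$.

We follow Costa's variable $U=X+\alpha S$, which is defined for every code, while the state moves along a path in $k$ steps of angle $\theta$. If $\delta$ is small, $U$ must change substantially once the total angle $k\theta$ is a large multiple of $\sqrt\delta$. On the other hand, a noisy observer can track $U$ along such a path at a cost of order $\delta$ nats per coordinate and step. A substantial change needs a total cost of order one. Thus $(\sqrt\delta/\theta)\delta$ is bounded below, which gives the exponent. The proof makes these statements precise.

\textbf{Two Gaussian inequalities}: Talagrand's inequality \cite{Talagrand} states that the quadratic Wasserstein distance satisfies
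\begin{equation}
\mathsf W_2^2\big(\pi,\cN(m,vI)\big)\le2v\,D\big(\pi\,\|\,\cN(m,vI)\big) \label{talagrand}
\end{equation}
for every law $\pi$ on $\mathbb R^n$. This distance bounds the distance between the means. Consequently, if $m$ and $\Psi$ are functions of an observation $\cF$, then
\begin{equation}
D\big(P_{V|\cF}\,\|\,\cN(m,vI)\big)\le nb
\quad\Longrightarrow\quad |\ip{V-m}{\Psi}|\le\sqrt{2vb}\,\|\Psi\|. \label{test}
\end{equation}
Next, let $V'$ be $V$ plus $\cN(0,vI)$ noise independent of $(V,\cF)$. The derivative of mutual information in the signal-to-noise ratio is half the minimum mean square error \cite{GSV}, and this error is nonincreasing. Hence
\begin{equation}
\frac{\mmse(V|\cF,V')}{2v}\le\frac1nI(V;V'|\cF)\le\frac{\mmse(V|\cF)}{2v}. \label{immse}
\end{equation}

\textbf{Structure of a good code}: Let $\tilde S=S+\tilde Z$, where $\tilde Z\sim\cN(0,(1+P)I)$ is independent of everything else. Put $\hat U=\E[U|W,Y,\tilde S]$ and $\tau=(1/Q+\beta)^{-1}$.

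\begin{lemma}\label{structure}
(i) $\|X-\xi_i\|\le K\sqrt\delta$ for $i=1,2$, and $|\ip{X}{S}|\le K\sqrt\delta$.

(ii) Let $\bar S$ be $S$ plus independent $\cN(0,\nu I)$ noise, and let $1/v=1/\tau+1/\nu$. Then
\[
D\big(P_{S|W,Y,\bar S}\,\|\,\cN(v(\beta Y+\bar S/\nu),vI)\big)\le n\delta .
\]

(iii) $\|U-\hat U\|^2\le4\delta$.

(iv) Let $S'\sim\cN(0,QI)$ be independent of $W$, with $Z$ independent of $(W,X,S,S')$. Then
\[
h(Y|W,S')-h(Z)\le n\delta+n\beta\ip{X+S}{S-S'}.
\]
\end{lemma}

\emph{Proof}: Let $\Gamma$ be the law of $(S,Y)$ under which $S\sim\cN(0,QI)$ and $Y-S\sim\cN(0,(1+P)I)$ are independent. Then $\Gamma_{S|Y}=\cN(\tau\beta Y,\tau I)$. Put $I_1=I(X;Y|W,S)$. Since $W$ and $S$ are independent,
\[
I(W;Y)=h(Y|S)-h(Z)-I_1-I(W;S|Y).
\]
Expressing $h(Y|S)$ through the divergence from $\Gamma$ gives the identity
\begin{equation}
n\delta=\frac{n\beta}2\big(P-\|X\|^2\big)+D(P_{SY}\|\Gamma)+I(W;S|Y)+I_1, \label{identity}
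\end{equation}
in which every term is nonnegative. Let $D_1=D(P_{S|W,Y}\|\Gamma_{S|Y})=I(W;S|Y)+D(P_{S|Y}\|\Gamma_{S|Y})$. It follows that
\begin{equation}
D_1+I_1\le n\delta. \label{budget}
\end{equation}

For (i), note that $\|X\|^2\le P-\omega_1\omega_2\|\xi_1-\xi_2\|^2$. By \eqref{identity}, $\|\xi_1-\xi_2\|\le K\sqrt\delta$, which gives the first claim. The second follows from \eqref{test} with $V=Y$ and $\cF=m=\Psi=S$.

For (ii), the stated Gaussian law is the posterior of $S$ given $(Y,\bar S)$ under $\Gamma$. The channel from $S$ to $\bar S$ is the same under both laws, so the chain rule bounds the divergence by $D_1$.

For (iii), replace $(Y,\tilde S)$ by the equivalent pair
\[
Y_+=Y+\tilde S=X+2S+(Z+\tilde Z),\qquad
Y_-=Y-\beta\tilde S=U+(Z-\beta\tilde Z).
\]
The two noises are uncorrelated, hence independent, and the second has variance $1+\beta\le2$. When $\nu=1+P$, the Gaussian law in (ii) depends only on $Y_+$. Therefore $I(S;Y_-|W,Y_+)\le D_1$. Also
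\[
I(X;Y_-|W,S,Y_+)\le I(X;Y,\tilde S|W,S)=I_1 .
\]
By \eqref{budget}, $I(U;Y_-|W,Y_+)\le n\delta$. The left inequality in \eqref{immse} proves (iii).

For (iv), $S$ and $S'$ have the same law and each is independent of $W$. Hence
\begin{align*}
h(Y|W,S')-h(Y|W,S)&=h(S'|W,Y)-h(S|W,Y)\\
&\le D_1+\frac n{2\tau}\big(\|S'-\tau\beta Y\|^2-\|S-\tau\beta Y\|^2\big)\\
&=D_1+n\beta\ip{X+S}{S-S'}.
\end{align*}
The inequality compares each entropy with its cross entropy against $\Gamma_{S|Y}$. Now use $h(Y|W,S)=h(Z)+I_1$ and \eqref{budget}. This proves the lemma.

\textbf{Proof of part (b)}: Write $\Omega=(W,J)$. Given $(W,A)$, the transcript is determined by the conference messages of encoder 2, and similarly for $(W,B)$. Thus
\begin{equation}
I(M_A;\Omega,A)\le nC_{21},\qquad I(M_B;\Omega,B)\le nC_{12}. \label{conference}
\end{equation}
By symmetry assume $\phi\ge\theta/2$ in \eqref{angle}, and let $\cH=(\Omega,A,Y,\tilde S)$. Since $\alpha S=U-X$ and $\hat U-\xi_1$ is a function of $\cH$, Lemma \ref{structure} gives $\mmse(S|\cH)\le K\delta$. On the other hand,
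\[
I(M_A;\cH)\le nC_{21}+h(Y)+h(\tilde S)-h(Z)-h(\tilde Z)\le n(C_{21}+K).
\]
The Gaussian rate-distortion bound gives
\[
\mmse(S|\cH)=Q\sin^2\phi\,\mmse(M_A|\cH)\ge c\,\theta^2e^{-2C_{21}},
\]
which proves (b).

\textbf{A path with a fixed transcript}: For part (a) we join copies of the state pair end to end.

\begin{lemma}\label{path}
For every $k$ there is a joint law of $(\Omega,G_0,\ldots,G_k)$ with the following properties. The triple $(\Omega,G_{j-1},G_j)$ is distributed as $(\Omega,A,B)$ for odd $j$ and as $(\Omega,B,A)$ for even $j$. For $1\le j<k$, the vector $F_j=G_{j+1}-2\rho G_j+G_{j-1}$ satisfies
\[
\frac{\|F_j\|}{\sin\theta}\le
\begin{cases}2\sqrt{2C_{12}},& j\text{ odd},\\ 2\sqrt{2C_{21}},& j\text{ even}.\end{cases}
\]
\end{lemma}

\emph{Proof}: Start with $(\Omega,G_0,G_1)=(\Omega,A,B)$. Suppose the path has been built up to an odd index $j$, and put $M^-=(G_{j-1}-\rho G_j)/\sin\theta$. Its conditional law $\pi$ given $(\Omega,G_j)$ is that of $M_B$ given $(\Omega,B)$. Draw $M^+$, also with conditional law $\pi$, so that $(M^-,-M^+)$ is an optimal quadratic coupling of $\pi$ and its reflection in the origin. Optimal couplings can be chosen measurably in the conditioning variables \cite[Cor.~5.22]{Villani}. The standard Gaussian law is invariant under reflection, so the triangle inequality, \eqref{talagrand} and \eqref{conference} give
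\[
\|M^-+M^+\|^2\le\tfrac4n\,\E\,\mathsf W_2^2(\pi,\cN(0,I))\le8C_{12}.
\]
Set $G_{j+1}=\rho G_j+M^+\sin\theta$. The new triple has the required law, and $F_j=(M^-+M^+)\sin\theta$. Even $j$ is symmetric. This proves the lemma.

\textbf{Proof of part (a)}: The hypothesis and \eqref{critical} imply
\begin{equation}
\sqrt{2C_{12}}+\sqrt{2C_{21}}\le\lambda\mu\theta/\sqrt P. \label{subcritical}
\end{equation}
Fix $a\in(0,1)$, to be chosen later. Let $k$ be the least even integer not smaller than $a\theta^{-2/3}$, and put $\Theta=k\theta$. As $\theta\to0$,
\[
\Theta\to0,\qquad \theta/\Theta\to0,\qquad k\Theta^2\to a^3 .
\]
Suppose, for a contradiction, that
\begin{equation}
\delta\le a^2\Theta^2. \label{suppose}
\end{equation}
Below, $K$ does not depend on $a$ or $\lambda$. The terms $o(1)$ vanish as $\theta\to0$ for fixed $a$, uniformly in $n$, $\phi$ and the code. Put $\eta=\sqrt\delta+\theta$. Then $\eta\le2\Theta$ and $\eta/\Theta\le a+o(1)$.

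Take the path of Lemma \ref{path}. At vertex $j$, let $\zeta_j$ be the value of $\xi_1$ (for even $j$) or of $\xi_2$ (for odd $j$) computed from $(\Omega,G_j)$, and set
\[
V_j=\zeta_j+\mu G_j,\qquad \kappa=\|V_k-V_0\| .
\]
The edge from $G_{j-1}$ to $G_j$ determines a copy $(X^{(j)},S^{(j)},U^{(j)})$ of $(X,S,U)$ that has the correct joint law with $\Omega$. All these vectors have norm at most $K$. By Lemma \ref{structure}(i) and \eqref{angle},
\begin{equation}
\|U^{(j)}-V_{j-1}\|\le K\eta,\qquad \|U^{(j)}-V_j\|\le K\eta,\qquad
|\ip{\zeta_0}{G_0}|\le K\eta. \label{close}
\end{equation}
Moreover, $\|G_j-G_{j'}\|\le\Theta$ and $\|S^{(j)}-\sqrt QG_{j'}\|\le K\Theta$ for all $j,j'$. We bound $\kappa$ from below in Steps 1 and 2, and from above in Step 3.

\emph{Step 1: The state moves away from $V_0$.} Put $M=(G_1-\rho G_0)/\sin\theta$. Solving the recurrence that defines $F_j$ gives
\begin{equation}
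G_k=G_0\cos\Theta+M\sin\Theta+\Phi,\qquad
\Phi=\sum_{j=1}^{k-1}\frac{\sin((k-j)\theta)}{\sin\theta}F_j. \label{solution}
\end{equation}
The sum of $k-j$ over the odd $j$ in this range is $k^2/4$, and the sum over the even $j$ is smaller. By Lemma \ref{path} and \eqref{subcritical},
\begin{equation}
\|\Phi\|\le\sum_{j=1}^{k-1}(k-j)\theta\,\frac{\|F_j\|}{\sin\theta}\le\frac{\lambda\mu}{2\sqrt P}\,\Theta^2. \label{force}
\end{equation}
In particular $|\ip{\zeta_0}{\Phi}|\le\lambda\mu\Theta^2/2$. Since $\ip{G_j}{F_j}=\rho-2\rho+\rho=0$, we have $|\ip{G_0}{F_j}|\le\Theta\|F_j\|$, and so $|\ip{G_0}{\Phi}|\le K\Theta^3$.

By \eqref{test}, \eqref{conference} and \eqref{subcritical}, every function $\Psi$ of $(\Omega,G_0)$ satisfies
\begin{equation}
|\ip{\Psi}{M}|\le K\theta\|\Psi\|. \label{velocity}
\end{equation}
Finally, $\ip{V_0}{G_0}=\mu+o(1)$ by \eqref{close}. Substituting in \eqref{solution},
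\begin{align*}
\ip{V_0}{G_0-G_k}
&\ge(1-\cos\Theta)(\mu-o(1))-K\theta\Theta-\tfrac12\lambda\mu\Theta^2-K\Theta^3\\
&\ge\tfrac12\big((1-\lambda)\mu-o(1)\big)\Theta^2 .
\end{align*}
The same estimates give $|\ip{\zeta_0}{G_0-G_k}|\le K\Theta^2$. Since $k$ is even, the reversed path also has the properties in Lemma \ref{path}. Applying the argument at both ends gives
\begin{gather}
\ip{V_k-V_0}{G_k-G_0}\ge\big((1-\lambda)\mu-o(1)\big)\Theta^2, \label{drift}\\
|\ip{\zeta_k}{G_k-G_0}|\le K\Theta^2. \label{back}
\end{gather}

\emph{Step 2: $\kappa$ is bounded below.} Use fresh noises $Z,\tilde Z$ to form $Y$, $\tilde S$ and $\hat U$ for the last edge. By Lemma \ref{structure}(iii) and \eqref{close}, $\|\hat U-V_k\|\le K\eta$. We show that these observations say little about $M$.

Put $S'=\sqrt QG_0$. The vectors $S^{(k)}$ and $S'$ have equal norms, so
\[
\ip{S^{(k)}}{S^{(k)}-S'}=\tfrac12\|S^{(k)}-S'\|^2\le K\Theta^2 .
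\]
Furthermore,
\[
\ip{X^{(k)}}{S^{(k)}-S'}
=\ip{X^{(k)}-\zeta_k}{S^{(k)}-S'}+\ip{\zeta_k}{S^{(k)}-\sqrt QG_k}+\sqrt Q\ip{\zeta_k}{G_k-G_0}.
\]
The first term is at most $K\eta\Theta$. The second equals $\ip{\xi_1}{S-\sqrt QA}$, which is at most $K\theta^2$ by \eqref{angle} and \eqref{velocity}. The third is at most $K\Theta^2$ by \eqref{back}. Lemma \ref{structure}(iv) therefore gives
\[
h(Y|W,G_0)-h(Z)\le Kn\Theta^2 .
\]
The Gaussian entropy bound, applied to $\tilde S-S'$, gives $h(\tilde S|G_0)-h(\tilde Z)\le Kn\Theta^2$. For $\cH=(\Omega,G_0,Y,\tilde S)$ we obtain
\[
I(M;\cH)\le nC_{21}+h(Y|W,G_0)+h(\tilde S|G_0)-h(Z)-h(\tilde Z)\le Kn\Theta^2 .
\]
The vector $M$ is standard Gaussian, and $\hat U-V_0$ is a function of $\cH$. Hence \eqref{test} yields
\[
|\ip{V_k-V_0}{M}|\le\|V_k-\hat U\|+K\Theta\|\hat U-V_0\|\le K\eta+K\Theta\kappa .
\]
By \eqref{solution} and \eqref{force}, $\|G_k-G_0-M\sin\Theta\|\le K\Theta^2$. The left side of \eqref{drift} is thus at most $K\Theta\eta+K\Theta^2\kappa$. Dividing by $\Theta^2$,
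\begin{equation}
(1-\lambda)\mu\le K(a+\kappa)+o(1). \label{lower}
\end{equation}

\emph{Step 3: $\kappa$ is bounded above.} Consider an observer who knows $W$ but not $J$. Let $Y^{(1)}$ be a channel output for the first edge. With new independent noises $Z_1,Z_j,Z'_j\sim\cN(0,I/5)$, define
\[
\bar S=S^{(1)}+Z_1,\qquad O_j=U^{(j)}+Z_j,\qquad O'_j=S^{(j)}-S^{(1)}+Z'_j
\qquad(2\le j\le k).
\]
The observer starts with $\cF_1=(W,Y^{(1)},\bar S)$ and then learns $\cF_j=(\cF_{j-1},O_j,O'_j)$. We claim that
\begin{equation}
\mmse(U^{(j)}|\cF_j)\le4\delta\qquad(1\le j\le k). \label{track}
\end{equation}
For $j=1$ this follows from Lemma \ref{structure}(iii), because $\bar S$ is less noisy than $\tilde S$. For $j\ge2$, the observer can form
\[
\big(O_j+\beta(\bar S+O'_j),\ \bar S+O'_j\big).
\]
This pair is $(X^{(j)}+S^{(j)},S^{(j)})$ plus Gaussian noise independent of $\Omega$ and the path. The noise covariance per coordinate has trace $(3+2\beta^2)/5\le1$, so it is dominated by $\operatorname{diag}(1,1+P)$. By adding noise, the observer can therefore simulate $(Y,\tilde S)$ for edge $j$. Lemma \ref{structure}(iii) again gives \eqref{track}. In particular, the estimation error does not accumulate along the path.

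By \eqref{close} and \eqref{track}, $\mmse(U^{(j)}|\cF_{j-1})\le K\eta^2$. Data processing and the right inequality in \eqref{immse} give
\[
\tfrac1nI(S^{(1)};O_j,O'_j|\cF_{j-1})
\le\tfrac52\Big(\mmse(U^{(j)}|\cF_{j-1})+\|S^{(j)}-S^{(1)}\|^2\Big)\le K\Theta^2 .
\]
Let $1/v=1/\tau+5$ and $m=v(\beta Y^{(1)}+5\bar S)$. Lemma \ref{structure}(ii) and the chain rule imply
\begin{equation}
D\big(P_{S^{(1)}|\cF_k}\,\|\,\cN(m,vI)\big)\le n\delta+I(S^{(1)};\cF_k|\cF_1)\le Knk\Theta^2. \label{total}
\end{equation}

Apply \eqref{test} with $\Psi=O_k-\E[U^{(1)}|\cF_1]$, which has norm at most $K$. To evaluate the inner product, write
\[
S^{(1)}-m=bS^{(1)}-v\beta U^{(1)}-Z_*,\qquad b=1-v\beta^2-5v,
\]
where $Z_*$ is centered noise independent of $\Omega$, the path and $Z_k$. By \eqref{track}, $\Psi$ differs from $U^{(k)}-U^{(1)}+Z_k$ by at most $2\sqrt\delta$ in norm. The pairs $(S^{(1)},U^{(1)})$ and $(S^{(k)},U^{(k)})$ have the same law, so
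\begin{align*}
|\ip{S^{(1)}}{U^{(k)}-U^{(1)}}|&=|\ip{S^{(1)}-S^{(k)}}{U^{(k)}}|\le K\Theta,\\
-\ip{U^{(1)}}{U^{(k)}-U^{(1)}}&=\tfrac12\|U^{(k)}-U^{(1)}\|^2 .
\end{align*}
Together with \eqref{total}, these give
\[
\frac{v\beta}2\|U^{(k)}-U^{(1)}\|^2-K\Theta\le\ip{S^{(1)}-m}{\Psi}\le K\sqrt{k\Theta^2}.
\]
Since $k\Theta^2\to a^3$, \eqref{close} now shows that
\begin{equation}
\kappa\le Ka^{3/4}+o(1). \label{upper}
\end{equation}

\emph{Step 4: Conclusion.} Inequalities \eqref{lower} and \eqref{upper} give $(1-\lambda)\mu\le Ka^{3/4}+o(1)$. Choose $a$ so that $Ka^{3/4}\le(1-\lambda)\mu/2$. Then \eqref{suppose} is impossible for all $\theta\le\theta_0$, where $\theta_0>0$ depends only on $(\lambda,P_1,P_2,Q)$. For these $\theta$,
\[
\delta>a^2\Theta^2\ge a^4\theta^{2/3}\ge a^4\epsilon^{1/3}.
\]
For $\theta>\theta_0$, both conference rates are at most $C^*\le K$, and part (b) bounds $\delta$ below by a positive constant. Decreasing $c_\lambda$ completes the proof.
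\end{proof}

\begin{remark}\label{random}
The lower bounds on $\delta$ use only that $W$ is known to both encoders and independent of the states and the noise. Any independent randomness can be appended to $W$. Theorem \ref{converse} therefore also covers randomized codes, even when the decoder shares the randomness.
\end{remark}

\section{\textbf{Gaussian Channel with a Common State}}
We now compare the two scenarios of \cite{ZESA} on one channel. Let
\[
Y=X_1+X_2+S_0+S'_1+S'_2+Z,
\]
where the three Gaussian states are independent, with variances $Q-2q$, $q$ and $q$. In the first scenario, encoder $i$ observes only the sum $S_i=S_0/2+S'_i$. In the second it observes the pair $(S_0,S'_i)$. The physical channel is the same in both.

\begin{theorem}\label{scenarios}
Fix $P_1,P_2,Q$, and suppose that the encoders share their messages and do not confer. For all sufficiently small $q>0$, the losses $\Delta_{\rm I}$ and $\Delta_{\rm II}$ in the two scenarios satisfy
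\[
c\,q^{1/3}\le\Delta_{\rm I}\le K\big(q\log(1/q)\big)^{1/3},
\qquad c\,q\le\Delta_{\rm II}\le q .
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{scenarios}]
The first scenario is the model \eqref{channel} with $\epsilon=4q/(Q+2q)$. Apply Theorem \ref{direct}(a), and Theorem \ref{converse}(a) with $\lambda=0$.

In the second scenario, the encoders can apply one coherent Costa code to $S_0$ and treat $S'_1+S'_2$ as noise. The rate is $\frac12\log(1+P/(1+2q))$, so $\Delta_{\rm II}\le\frac12\log(1+2q)\le q$. For the lower bound, note that Lemma \ref{structure} does not depend on how the state is divided between the encoders. With $\cH=(W,S_0,S'_1,Y,\tilde S)$, the argument for Theorem \ref{converse}(b) gives $I(S'_2;\cH)\le Kn$ and
\[
K\delta\ge\mmse(S|\cH)=\mmse(S'_2|\cH)\ge c\,q .\qedhere
\]
\end{proof}

\begin{remark}
In the schemes of \cite{ZESA}, an encoder uses the cribbed symbols only to recover the other message. Every such scheme can be simulated when the messages are shared in advance. By Theorem \ref{scenarios} and Remark \ref{random}, it loses at least $cq^{1/3}$ in the first scenario. Theorem \ref{scenarios} also shows that a converse which reveals $S_0$ to both encoders cannot detect this loss.
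\end{remark}

\begin{remark}
Unrestricted noiseless cribbing of real inputs removes the loss altogether. The first symbol of encoder $i$ can encode its message and its entire state sequence, through a Borel injection into $[0,\sqrt{P_i}]$. Coherent DPC on the remaining symbols then achieves every pair with $R_1+R_2<\frac12\log(1+P)$, and \eqref{identity} gives the converse. This requires infinite precision. By Theorem \ref{converse}(b), no conference of finite rate does the same when $0\le\rho<1$.
\end{remark}

\section{\textbf{Conclusion}}
For the Gaussian MAC with shared messages and fixed powers, state correlation $1-\epsilon$ costs $\epsilon^{1/3+o(1)}$ in sum capacity. The exponent comes from a conflict between efficient precoding and agreement between the encoders, and the converse shows that no code avoids this conflict. A one-way link of rate $\gamma\epsilon$ leaves the exponent unchanged for $\gamma<PQ/(1+P)^2$ and reduces the loss to order $\epsilon$ for $\gamma>PQ/(1+P)^2$. Observing the common component of the states separately also gives a loss of order $\epsilon$.

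Two gaps remain. The cube-root bounds differ by a factor of order $\log^{1/3}(e/\epsilon)$. For two-way conferences, the results place the critical total rate, to first order, only between $C^*/2$ and $C^*$.

\end{document}
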